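# A Short Completeness Proof for Kaisar Relative to Sequent Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaisar is Bohrer and Platzer's structured proof language for differential dynamic logic (dL), a logic for cyber-physical systems. Its main metatheorem says that it is sound and proves every sequent derivable in the sequent calculus for dL. We give a short proof by plain induction on derivations. We use the published rules with misprints corrected and two readings made explicit: the first-order library contains the tautologies and Leibniz's law, and the conversion between a negated box and a diamond works in both directions.

As in the original proof, differential cuts and ghosts are confined to subproofs built from the differential rules. We show that completeness fails if differential cuts are unrestricted. We also prove that nominal terms have their intended values, for a corrected definition of traces.

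## 1 Introduction

Proofs about cyber-physical systems must follow both a discrete controller and a continuous plant, and they often compare the present state with earlier ones. Kaisar [1] supports such proofs in differential dynamic logic [6] by executing programs symbolically and letting the user name past states. Its rules are deliberately narrow. They execute programs only in the succedent, and they arrange differential invariants in a chain rather than a tree.

The main theorem of Bohrer and Platzer [1, §7.2] says that this design loses nothing: Kaisar is sound, and it is complete with respect to sequent calculus. Their completeness proof uses a lexicographic order on sequents with seven components. It builds a separate derivation for each antecedent program rule, and it transforms proofs about ordinary differential equations (ODEs) into a normal form.

We show instead that Kaisar's provable sequents are closed under the rules of the sequent calculus. There are three main steps.

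1. One fixed Kaisar proof gives closure under tautological consequence. This covers every propositional and structural rule, so no order on sequents is needed.
2. The succedent rules for $[\alpha]\phi$ and $\langle\alpha\rangle\neg\phi$ give the two directions of one equivalence. This covers every antecedent program rule.
3. The ghosts and differential-induction leaves of an ODE proof, listed in order, already form a Kaisar proof. The differential cuts can be discarded.

The definition of Kaisar in [1] leaves two points open, which we fix as (A1) and (A2) in Section 3. Appendix A lists our corrections to the printed definitions. The original proof remarks that forward proofs can be avoided. That remark is not part of the theorem, and we do not claim it.

Section 2 recalls dL and its sequent calculus. Sections 3–5 treat the first-order, discrete and differential fragments of Kaisar. Section 6 defines traces, and Section 7 proves the theorems. Section 8 discusses related work.

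## 2 Background: Differential Dynamic Logic

Formulas are built from comparisons of real terms using $\neg,\land,\lor,\to,\leftrightarrow,\forall,\exists$ and the modalities $[\alpha]\phi$ and $\langle\alpha\rangle\phi$. These say that $\phi$ holds after all runs, respectively some run, of a hybrid program

$$\alpha,\beta ::= x:=\theta \mid x:=* \mid\ ?\phi \mid \alpha;\beta \mid \alpha\cup\beta \mid \alpha^* \mid E\,\&\,Q .$$

Here $E$ is a system $x'=\theta$, followed for any duration within the domain $Q$. In $x:=\theta$ and $x'=\theta$, both sides may be tuples. Terms are taken to denote total functions, which are smooth when they occur in ODEs or are differentiated. The truth constants $\top,\bot$ are $0=0$ and $0=1$. We write $\langle\![\alpha]\!\rangle$ for either modality and $\mathrm{BV}(\alpha)$ for the variables that $\alpha$ may write.

The notation $\phi_x^\theta$ presupposes that the substitution is admissible, and $\phi_x^x$ is always $\phi$. If $z$ does not occur in $\phi$, then $\phi\{z/x\}$ renames every occurrence of $x$ to $z$. We identify $\forall x\,\phi$ with $\forall z\,\phi\{z/x\}$, and likewise for $\exists$.

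Suppose $E$ has a solution $y(t)$, given by terms for all $t\ge0$, with $y(0)=x$. Then $\phi(t)$ denotes $\phi_x^{y(t)}$, or $[x:=y(t)]\phi$ if that substitution is inadmissible. We let $D(t)$ be $t\ge0\land\forall s\,(0\le s\le t\to Q(s))$.

### 2.1 The Sequent Calculus

The calculus SC consists of the rules of [1, Appendix A] and the ODE proofs treated in [1, §7.2]. We consider only nonempty sequents, since the empty sequent is invalid.

*First-order rules.* These are the classical propositional, structural and quantifier rules, including cut. Every valid sequent of real arithmetic is an axiom.

*Symmetric rules.* On either side of a sequent, a modal formula may be reduced to its entry in Table 1. In the last row, [1] always writes $\phi(t)$ and $Q(s)$ with assignment modalities. We allow both forms.

**Table 1.** Symmetric rules, with $z$ and $t$ fresh.

| $\alpha$ | Entry $A(\phi)$ for $[\alpha]\phi$ | Entry $B(\phi)$ for $\langle\alpha\rangle\phi$ |
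|---|---|---|
| $\beta;\gamma$ | $[\beta][\gamma]\phi$ | $\langle\beta\rangle\langle\gamma\rangle\phi$ |
| $\beta\cup\gamma$ | $[\beta]\phi\land[\gamma]\phi$ | $\langle\beta\rangle\phi\lor\langle\gamma\rangle\phi$ |
| $\beta^*$ | $\phi\land[\beta][\beta^*]\phi$ | $\phi\lor\langle\beta\rangle\langle\beta^*\rangle\phi$ |
| $?\psi$ | $\psi\to\phi$ | $\psi\land\phi$ |
| $x:=*$ | $\forall x\,\phi$ | $\exists x\,\phi$ |
| $x:=\theta$ | $\phi_x^\theta$ | $\phi_x^\theta$ |
| $x:=\theta$ | $\forall z\,(z=\theta\to\phi\{z/x\})$ | $\exists z\,(z=\theta\land\phi\{z/x\})$ |
| $E\,\&\,Q$ | $\forall t\,(D(t)\to\phi(t))$ | $\exists t\,(D(t)\land\phi(t))$ |

*Monotonicity and loops.* Let $\Gamma_c$ consist of the members of $\Gamma$ with no free variable in $\mathrm{BV}(\alpha)$. The variable $v$ does not occur in $\alpha$ and is not free in $\Gamma,\Delta$.

$$\frac{\phi\vdash\psi}{\langle\![\alpha]\!\rangle\phi\vdash\langle\![\alpha]\!\rangle\psi}\,\mathrm{M}\qquad
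\frac{\Gamma_c,J\vdash[\alpha]J}{\Gamma,J\vdash[\alpha^*]J,\Delta}\,\mathrm{I}\qquad
\frac{\Gamma_c,J,v>0\vdash\langle\alpha\rangle J_v^{v-1}}{\Gamma,\exists v\,J\vdash\langle\alpha^*\rangle\exists v\,(v\le0\land J),\Delta}\,\mathrm{Con}$$

*Differential rules.* For a quantifier-free arithmetic formula $\phi$, let $\phi'$ be its differential formula along $E$ [7]. It depends only on the equations for the variables of $\phi$, and variables without an equation are constant.

$$\frac{R\vdash\phi}{\Gamma\vdash[E\,\&\,R]\phi,\Delta}\,\mathrm{DW}\qquad
\frac{\Gamma,R\vdash\phi,\Delta\qquad R\vdash\phi'}{\Gamma\vdash[E\,\&\,R]\phi,\Delta}\,\mathrm{DI}$$

$$\frac{\Gamma\vdash[E\,\&\,R]\psi,\Delta\qquad\Gamma\vdash[E\,\&\,R\land\psi]\phi,\Delta}{\Gamma\vdash[E\,\&\,R]\phi,\Delta}\,\mathrm{DC}$$

$$\frac{\vdash\phi\leftrightarrow\exists y\,\psi\qquad\Gamma,y=\theta\vdash[E,y'=\eta\,\&\,R]\psi,\Delta}{\Gamma\vdash[E\,\&\,R]\phi,\Delta}\,\mathrm{DG}$$

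In DG, the *ghost* $y$ occurs neither in the conclusion nor in $\theta$, and $\eta$ is linear in $y$. The assumption $y=\theta$ may be omitted.

An *ODE proof* is a tree of these four rules in which every premise displayed with an ODE is again the conclusion of one of them. The other premises are its *side premises*, and they may have arbitrary SC derivations. The normalization in [1] is defined on trees of this form. We count each ODE proof as one inference of SC.

## 3 First-Order Kaisar

Kaisar's judgment $(H\leadsto H')\ \mathrm{SP}:(\Gamma\vdash\Delta)$ says that the proof text SP proves a sequent and takes the trace $H$ to $H'$. Until Section 6 we display only the sequents of each rule. A sequent is *provable* if the resulting rules derive it. Lemma 7.3 restores the text and traces.

The commands **let** and **state** do not change the sequent. We leave out the method `auto`, which has no specified rule.

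For a program $\alpha$, the *abstraction* $\Gamma^\alpha$ renames each $x\in\mathrm{BV}(\alpha)$ to a fresh $\hat x$ in those formulas of $\Gamma$ where $x$ is free. In a rule with conclusion $\Gamma\vdash\phi,\Delta$, we call $\phi$ the *goal* and abbreviate premises as follows:

$$\Pi\triangleright\chi\ \text{ means }\ \Gamma,\Pi\vdash\chi,\Delta,\qquad\qquad \Pi\triangleright_\alpha\chi\ \text{ means }\ \Gamma^\alpha,\Pi\vdash\chi,\Delta^\alpha .$$

The first-order rules are these.

- **show** closes a goal that is in $\Gamma$ or follows from $\Gamma$ in real arithmetic.
- **have** $\psi$ has the premises $\Gamma\vdash\psi$ and $\psi\triangleright\phi$.
- **note** $\psi$ has the premise $\psi\triangleright\phi$. The formula $\psi$ must follow from $\Gamma$ and a library $\Sigma$ by modus ponens and $\forall$-instantiation.
- **focus** reorders the succedent, or reduces $\Gamma,\psi\vdash\Delta$ to $\Gamma\vdash\neg\psi,\Delta$.
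- **assume** and **case** are the usual right rules for $\to$ and for $\land,\lor,\leftrightarrow$.
- **assign** reduces $[x:=*]\phi$ to $\triangleright_{x:=*}\,\phi$, and $\langle x:=*\rangle\phi$ to $\triangleright\,\phi_x^\theta$.
- *Conversions* push a negation inward in the goal and cancel double negations. They also rewrite $\forall x\,\phi$ to $[x:=*]\phi$, $\exists x\,\phi$ to $\langle x:=*\rangle\phi$, $\psi\to\phi$ to $[?\psi]\phi$, and $\langle\![\alpha;\beta]\!\rangle\phi$ to $\langle\![\alpha]\!\rangle\langle\![\beta]\!\rangle\phi$.

We use the following two readings throughout.

**(A1)** The library $\Sigma$ consists of valid schemata of first-order logic with equality, instantiated by dL formulas. It includes the propositional tautologies and Leibniz's law $x=z\to(\phi\{z/x\}\to\phi)$. In [1, §3], $\Sigma$ is described as a standard first-order library but is not listed.

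**(A2)** The conversion between $\neg[\alpha]\phi$ and $\langle\alpha\rangle\neg\phi$ applies in both directions. It is stated as an equivalence in [1, §5], although [1, Appendix C] prints one direction.

The *formula* of a sequent $\gamma_1,\dots,\gamma_m\vdash\Delta$ is $\gamma_1\to\dots\to\gamma_m\to\bigvee\Delta$.

**Lemma 3.1 (Propositional Closure).** *Let $S_1,\dots,S_k$ be provable, where $k\ge0$. If the formula of $S$ is a tautological consequence of their formulas, then $S$ is provable.*

*Proof.* If some $S_i$ has an empty succedent, its proof begins with **focus**, and we replace $S_i$ by the premise of that step. Let $F$ be the conjunction of the formulas of the $S_i$. Then $\vdash F$ is provable, because **case**, **assume** and **focus** reduce it to the $S_i$. For $k=0$, take $F=\top$ and use **show**.

To prove $S$, **focus** each of its antecedents, reaching $\vdash\delta_1,\dots,\delta_n$ with $n\ge1$. The antecedent is now empty, so **have** adds $F$. Put

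$$C=(\delta_1\to\bot)\land\dots\land(\delta_n\to\bot).$$

By hypothesis $F\to\neg C$ is a tautology, so **note** adds $\neg C$. Focusing $\neg C$ and cancelling the double negation leaves $F\vdash C,\delta_1,\dots,\delta_n$. Now **case** and **assume** give the sequents $F,\delta_j\vdash\bot,\delta_1,\dots,\delta_n$. Each closes by **focus** and **show**. ∎

Thus cut, weakening, contraction and all propositional rules preserve provability. We use them freely from now on.

**Lemma 3.2 (Quantifiers).** *The first-order rules of SC preserve provability.*

*Proof.* The formula of an arithmetic axiom is provable by **show**.

The sequent $\forall x\,\phi\vdash\phi_x^\theta$ is provable by **note**, and $\phi_x^\theta\vdash\exists x\,\phi$ by a conversion and **assign**. Cutting with these gives $\forall$L and $\exists$R.

If $x$ is not free in $\Gamma,\Delta$, abstraction leaves them unchanged, so a conversion and **assign** give $\forall$R. For $\exists$L, pass from $\Gamma,\phi\vdash\Delta$ to $\Gamma\vdash\neg\phi,\Delta$ and then to $\Gamma\vdash\forall x\,\neg\phi,\Delta$. A conversion and **focus** yield $\Gamma,\exists x\,\phi\vdash\Delta$. ∎

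## 4 Discrete Dynamic Kaisar

Table 2 gives the execution rules. We include solvable ODEs here because they behave like assignments.

**Table 2.** Execution rules of Kaisar.

| Command | Goal | Premises |
|---|---|---|
| **assume** | $[?\psi]\phi$ | $\psi\triangleright\phi$ |
| **case** | $[\alpha\cup\beta]\phi$ | $\triangleright\,[\alpha]\phi$ and $\triangleright\,[\beta]\phi$ |
| **case** | $\langle\alpha\cup\beta\rangle\phi$ | $\triangleright\,\langle\alpha\rangle\phi,\langle\beta\rangle\phi$ |
| **case** | $[\alpha^*]\phi$ | $\triangleright\,\phi$ and $\triangleright\,[\alpha][\alpha^*]\phi$ |
| **case** | $\langle\alpha^*\rangle\phi$ | $\triangleright\,\phi,\langle\alpha\rangle\langle\alpha^*\rangle\phi$ |
| **case** | $[\alpha]\,(\phi\land\psi)$ | $\triangleright\,[\alpha]\phi$ and $\triangleright\,[\alpha]\psi$ |
| **assign** | $\langle\![x:=\theta]\!\rangle\phi$ | $\triangleright\,\phi_x^\theta$ |
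| **assign** | $\langle\![x:=\theta]\!\rangle\phi$ | $x=\theta\{\hat x/x\}\triangleright_{x:=\theta}\phi$ |
| **solve** | $[E\,\&\,Q]\phi$ | $D(t)\triangleright\phi(t)$, with $t$ fresh |
| **solve** | $\langle E\,\&\,Q\rangle\phi$ | $\triangleright\,D(\theta)$ and $\triangleright\,\phi(\theta)$ |
| **after** | $\langle\![\alpha]\!\rangle\phi$ | $\triangleright\,\langle\![\alpha]\!\rangle\psi$ and $\psi\triangleright_\alpha\phi$ |
| **con** | $\langle\alpha^*\rangle\phi$ | $\triangleright\,\exists v\,J$ and $J,v>0\triangleright_\alpha\langle\alpha\rangle J_v^{v-1}$ and $\Gamma^\alpha,J,v\le0\vdash\langle\alpha^*\rangle\phi$ |

In **con**, $v$ does not occur in $\alpha$ and is not free in the conclusion.

An *invariant proof* has conclusion $\Gamma,[\alpha]\Pi\vdash[\alpha]\phi,\Delta$, where $[\alpha]\Pi$ boxes each member of a list $\Pi$. For a loop $\alpha=\beta^*$ it has one of two forms.

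- **finally** has the premise $\Pi\triangleright_\alpha\phi$.
- **inv** $\psi$ has the initial premise $\Pi\triangleright\psi$ and the step premise $\Pi,\psi\triangleright_\alpha[\beta]\psi$. It continues with an invariant proof in which $\psi$ is added to $\Pi$.

**Lemma 4.1 (Monotonicity and Loops).** *The rules M, I and Con preserve provability.*

*Proof.* For M use **after**, for I use **inv** $J$ followed by **finally**, and for Con use **con**. Since $\Gamma^\alpha$ contains $\Gamma_c$, every premise but one is a tautology or a weakening of the given premise. The exception is the last premise of **con**. It follows by **case** and $\exists$R with witness $v$. ∎

Write $\phi\equiv\psi$ if $\phi\vdash\psi$ and $\psi\vdash\phi$ are both provable. By the lemmas so far, $\equiv$ is preserved by connectives, quantifiers and modalities. The De Morgan laws hold up to $\equiv$ for connectives and quantifiers, and by (A2) also for modalities.

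**Lemma 4.2 (Symmetric Rules).** *In every row of Table 1, $[\alpha]\phi\equiv A(\phi)$ and $\langle\alpha\rangle\phi\equiv B(\phi)$. Hence the symmetric rules preserve provability on both sides of a sequent.*

*Proof.* The De Morgan laws give $B(\neg\phi)\equiv\neg A(\phi)$ and $A(\neg\phi)\equiv\neg B(\phi)$ in every row. It therefore suffices to prove, for all $\phi$,

$$A(\phi)\vdash[\alpha]\phi\qquad\text{and}\qquad B(\phi)\vdash\langle\alpha\rangle\phi. \tag{1}$$

Indeed, replacing $\phi$ by $\neg\phi$ in either sequent and taking the contrapositive gives the converse of the other.

For the diamond test, (1) is the contrapositive of $[?\psi]\neg\phi\vdash\psi\to\neg\phi$, which holds by a conversion. In all other cases, apply Kaisar's rule for the goal.

- For composition, choice, iteration, substitution and the box test, the premises are tautologies.
- For $x:=*$ and ODEs, the box premise follows by $\forall$L. In the diamond case, first apply $\exists$L and use its variable as the witness. The premises are then tautologies.
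- For equational assignment, put $\hat\theta=\theta\{\hat x/x\}$. We must prove $\phi$ from $x=\hat\theta$ and the abstracted entry. The box entry is now $\forall x\,(x=\hat\theta\to\phi)$, so $\forall$L suffices. The diamond entry is $\exists z\,(z=\hat\theta\land\phi\{z/x\})$. After $\exists$L, arithmetic gives $x=z$, and Leibniz's law gives $\phi$.

Finally, the substitution row gives $\phi(t)\equiv[x:=y(t)]\phi$, and likewise for $Q(s)$. So the two forms of the last row are equivalent. ∎

## 5 Differential Dynamic Kaisar

For an ODE $\alpha=E\,\&\,Q$, an invariant proof of $\Gamma,[\alpha]\Pi\vdash[\alpha]\phi,\Delta$ has one of three forms.

- **finally** has the premise $Q,\Pi\triangleright_\alpha\phi$.
- **inv** $\psi$ has the initial premise $\Pi\triangleright\psi$ and the step premise $Q,\Pi\triangleright_\alpha\psi'$. It continues with an invariant proof in which $\psi$ is added to $\Pi$.
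- **Ghost** continues with an invariant proof of $\Gamma,y=\theta\vdash[E,y'=\eta\,\&\,Q]\phi,\Delta$, under the side conditions of DG.

**Lemma 5.1 (ODE Proofs).** *If the side premises of an ODE proof are provable, then so is its conclusion $\Gamma\vdash[\alpha]\phi,\Delta$.*

*Proof.* Let $\alpha=E\,\&\,Q$. The sequent $\vdash[\alpha]Q$ is provable by **finally**. The sequent $\neg Q,[\alpha]Q\vdash[\alpha]\phi$ is provable by **inv** $\bot$ and **finally**, since $\bot'$ is $0=0$. It therefore suffices to prove $\Gamma,Q\vdash[\alpha]\phi,\Delta$.

Provability is invariant under permutations of variables. So we may assume that each ghost occurs only above the DG step that introduces it. Let $G$ list the initial equations of all ghosts, using $y=0$ where none is given.

Consider a subtree with domain $R$ and postcondition $\chi$. Let $\psi_1,\dots,\psi_m$ be the postconditions of its DI leaves from left to right, and let $\Pi_k=\psi_1,\dots,\psi_k$. We claim that the following are provable, the first two for $1\le k\le m$:

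$$\Gamma,G,R,\Pi_{k-1}\vdash\psi_k,\Delta\qquad\quad R,\Pi_{k-1}\vdash\psi_k'\qquad\quad R,\Pi_m\vdash\chi. \tag{2}$$

We use induction on the subtree.

- For DW and DI, each sequent is a tautology or a weakening of a side premise.
- For DG, the side premise and $\exists$R give $\psi\vdash\chi$. Cut this with the last sequent of the induction hypothesis.
- For DC with cut formula $\psi$, the last sequent for the left subtree derives $\psi$ from $R$ and the left list. These assumptions can therefore replace $R\land\psi$ in all sequents for the right subtree.

Now take the whole tree, for which $R=Q$ and $\chi=\phi$. Apply **Ghost** for each DG step in preorder, then **inv** $\psi_1$, …, **inv** $\psi_m$, then **finally**.

Preorder ensures that each ghost is fresh when introduced. Each $\psi_k$ mentions only ghosts whose equations are present at its own leaf, so the additional equations do not change $\psi_k'$. Hence the initial, step and final premises are weakenings of the three sequents in (2). ∎

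## 6 Static and Dynamic Execution Traces

A *static trace* $H$ is a list of records. Rules that substitute append $\mathrm{sub}(x,\theta)$. Rules that abstract append a *renaming record*, $\mathrm{eq}(x,\hat x,\theta)$ or $\mathrm{any}(x,\hat x)$, for each abstracted variable. Here $\hat x$ is new to the trace and is not a program variable. The command **state** $\ell$ appends a new name $\ell$.

**Definition 6.1 (Expansion).** A trace $H$ determines a substitution $\mathrm{now}_H$, initially the identity, and a substitution $\ell_H$ for each of its names.

- A name $\ell$ stores a copy of $\mathrm{now}$ as $\ell$.
- A record $\mathrm{sub}(x,\theta)$ sets $\mathrm{now}(x)=\theta$.
- A renaming record replaces $x$ by $\hat x$ in the values of all the substitutions. It then sets $\mathrm{now}(x)=x$.

In proof text, a variable $x$ expands to $\mathrm{now}_H(x)$, and a *nominal term* $\ell(\theta)$ expands to $\ell_H(\theta)$.

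**Definition 6.2 (Dynamic Traces).** A dynamic trace for $H$ follows its records while maintaining a program state $\omega_{\mathrm{now}}$ and a sequent-level state $\sigma$. These are initially equal.

- A name $\ell$ stores $\omega_\ell=\omega_{\mathrm{now}}$.
- A record $\mathrm{sub}(x,\theta)$ sets $\omega_{\mathrm{now}}(x)$ to the value of $\theta$ in $\sigma$.
- A renaming record copies $\sigma(x)$ to $\sigma(\hat x)$, then gives $x$ the same new value in both states. For eq this is the value of $\theta$ in the old $\sigma$. For any it is arbitrary.

## 7 Metatheory

We begin with the meaning of nominal terms. Soundness and completeness do not depend on this result.

**Theorem 7.1 (Nominal Term Correspondence).** *Take a dynamic trace for $H$, with Definitions 6.1 and 6.2. Let $\ell$ be a name in $H$ or $\mathrm{now}$, and let $\theta$ be a term over program variables. The value of $\ell_H(\theta)$ in $\sigma$ equals the value of $\theta$ in $\omega_\ell$.*

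*Proof.* Expansion and evaluation are homomorphisms, so it suffices to treat variables. We use induction on $H$. The empty trace, names and sub records satisfy the claim by definition.

At a renaming record, let $\tau$ be a term stored for a program variable. Since $\hat x$ is new, $\tau\{\hat x/x\}$ has in the new $\sigma$ the value that $\tau$ had in the old one. The only entry reset is $\mathrm{now}(x)=x$, and $x$ has the same new value in both states. ∎

The theorem applies to each prefix of $H$, so it also covers nominals evaluated at intermediate states.

### 7.1 Soundness and Completeness

For soundness we use the following standard facts about dL.

- A run of $\alpha$ changes only $\mathrm{BV}(\alpha)$, and the meaning of an expression depends only on its free variables [8, §2.3].
- Admissibly substituting $\theta$ for $x$, or renaming $x$ to $z$, has the effect of first giving $x$ the value of $\theta$ or $z$ [6].
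- If $\psi$ holds at the start of a solution and $\psi'$ holds along it, then $\psi$ holds along it [7].

**Theorem 7.2 (Soundness).** *With the rules of Sections 3–5, if $(H\leadsto H')\ \mathrm{SP}:(\Gamma\vdash\Delta)$, then $\Gamma\vdash\Delta$ is valid.*

*Proof.* We show that each rule preserves validity. For **focus** this is clear. For any other rule, fix a state $\omega$ that satisfies the antecedent of the conclusion and falsifies every member of $\Delta$. We must show that the goal holds in $\omega$.

The variables $\hat x$ are fresh, so we may assume $\omega(\hat x)=\omega(x)$. Every state that agrees with $\omega$ outside $\mathrm{BV}(\alpha)$ then satisfies $\Gamma^\alpha$ and falsifies $\Delta^\alpha$. Consequently:

> (∗) If $\Pi\triangleright_\alpha\chi$ is valid, then $\bigwedge\Pi\to\chi$ holds in every state reachable from $\omega$ by runs of $\alpha$.

This proves **after**, **finally** and the abstracting forms of **assign**.

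For **inv**, the list $\Pi$ holds at the start of any run and after each of its initial segments. The initial premise gives $\psi$ at the start. By (∗) and the step premise, $\psi$ persists, by induction on iterations or by differential induction. Thus $[\alpha]\psi$ holds in $\omega$, and the continuation gives the goal.

For **con**, fact (∗) holds for every value of $v$, because $v$ is not free in the conclusion. Choose a value that makes $J$ true. While $v>0$, the second premise lets us run $\alpha$ and lower $v$ by one, retaining $J$. Eventually $v\le0$, and the third premise applies. Since $v$ does not occur in $\alpha$ and is not free in $\phi$, these runs compose to a witness for the goal.

For **Ghost**, give $y$ the value of $\theta$. A linear ODE with continuous coefficients has a solution on their whole interval of definition. So every run of the original ODE extends to one with the ghost, and $\phi$ does not mention $y$.

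In the remaining rules, the premises imply the goal in $\omega$ directly by the semantics. For the box form of **solve**, use the premise at every value of $t$. ∎

Adding any sound closing method, such as `auto`, preserves this theorem. For completeness, it remains to write the formulas of a proof as proof text.

**Lemma 7.3 (Proof Text).** *Every provable sequent has a Kaisar proof text that checks from the empty trace.*

*Proof.* Follow the given proof, permuting variables so that fresh ones are also new to the trace. Use wildcards for patterns. Begin each structured subproof whose succedent is nonempty with a new **state** command.

For any variable $v$, let $\ell$ be the first name after the last record that renames $v$. If there is no such record, let $\ell$ be the first name in the trace. No sub record intervenes, so $\ell(v)$ expands to $v$ when $\ell$ is created. It still does, because $v$ has not been renamed since.

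Every term or formula that a rule requires can therefore be written by replacing the variables in its terms with such nominals. ∎

**Theorem 7.4 (Completeness).** *Take Kaisar with the rules of Sections 3–5, including (A1) and (A2). If $\Gamma\vdash\Delta$ is derivable in the calculus SC of Section 2.1, then $(H\leadsto H')\ \mathrm{SP}:(\Gamma\vdash\Delta)$ for some $H$, $H'$ and $\mathrm{SP}$. One can take $H$ empty.*

*Proof.* Every inference of SC preserves provability, by Lemmas 3.2, 4.1, 4.2 and 5.1. By induction on the derivation, $\Gamma\vdash\Delta$ is provable. Apply Lemma 7.3. ∎

Any relative completeness theorem for SC therefore transfers to Kaisar. The confinement of DC to ODE proofs, which is implicit in [1], cannot be dropped.

**Proposition 7.5 (Unrestricted Differential Cuts).** *Let $E$ be $x'=1+x^2$. The sequent*

$$[E\,\&\,\top\land\top]\bot\ \vdash\ [E\,\&\,\top]\bot$$

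*is derivable if the premises of DC may have arbitrary derivations. It is not provable with the rules of Sections 3–5.*

*Proof.* Apply DC with cut formula $\top$. The left premise follows by DW, and the right premise is an identity.

Now alter the semantics. If the domain of an ODE is syntactically a conjunction, delete all its runs from those states in which its solution, ignoring the domain, blows up in finite time.

The proof of Theorem 7.2 still applies. Deletion depends only on the solution and the outer connective of the domain, so it respects free variables, substitution and renaming. Initial segments of surviving runs survive. A linear ghost changes neither the domain nor the interval of existence. Finally, **solve** concerns only solutions that exist for all $t\ge0$.

Every solution of $E$ blows up, so the antecedent is now true. The succedent is false because of the run of duration zero. ∎

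## 8 Related Work

Kaisar and the statements of Theorems 7.1, 7.2 and 7.4 are due to Bohrer and Platzer [1]. Theirs is the only earlier proof of Theorem 7.4 that we know. We keep three of their ideas: moving antecedents with **focus**, naming every state, and placing ghosts before invariants. Fact (∗) plays the role of their lemma on abstraction. We replace their order on sequents by Lemma 3.1, their separate antecedent derivations by Lemma 4.2, and their normalization of derivations by the invariant (2). We do not revisit their construction of dynamic traces from program runs or their translation into nominal dL.

A later language of the same name [2] targets constructive differential game logic. Its generality is argued through refinement of games, for a different calculus.

Passing between a sequent and its formula, as in Lemma 3.1, goes back to Gentzen [5]. Obtaining left rules by duality is familiar from one-sided calculi [9]. Treating program rules as equivalences is standard in axiomatic presentations of dL [8].

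Differential cuts cannot be eliminated from the differential invariant calculus [7]. This agrees with Lemma 5.1, because each **inv** step may assume the earlier invariants.

The proof of Theorem 7.1 is the usual correctness argument for symbolic stores, applied to one store per name. De Boer and Bonsangue [4] develop that argument, and Correnson and Steinhöfel [3] mechanize it.

## 9 Conclusion

Under (A1) and (A2), and with the corrections below, Kaisar is sound and its provable sequents are closed under the inferences of SC. Completeness follows by induction on derivations. The argument needs one propositional construction, one use of duality for program rules, and one pass over each ODE proof.

## References

[1] Bohrer and Platzer. Toward Structured Proofs for Dynamic Logics. arXiv:1908.05535, 2019.

[2] Bohrer and Platzer. Structured Proofs for Adversarial Cyber-Physical Systems. *ACM Trans. Embed. Comput. Syst.*, 2021. arXiv:2107.08852.

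[3] Correnson and Steinhöfel. Engineering a Formally Verified Automated Bug Finder. arXiv:2305.05570, 2023.

[4] de Boer and Bonsangue. Symbolic Execution Formally Explained. *Formal Aspects of Computing* 33 (2021), 617–636.

[5] Gentzen. Untersuchungen über das logische Schließen I, II. *Math. Z.* 39 (1935), 176–210, 405–431.

[6] Platzer. Differential Dynamic Logic for Hybrid Systems. *J. Autom. Reasoning* 41 (2008), 143–189.

[7] Platzer. The Structure of Differential Invariants and Differential Cut Elimination. *Logical Methods in Computer Science* 8(4), 2012. arXiv:1104.1987.

[8] Platzer. A Complete Uniform Substitution Calculus for Differential Dynamic Logic. *J. Autom. Reasoning* 59 (2017), 219–265. arXiv:1601.06183.

[9] Tait. Normal Derivability in Classical Logic. In *The Syntax and Semantics of Infinitary Languages*, Lecture Notes in Mathematics 72, Springer, 1968, 204–236.

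## A Corrections to the Printed Definitions

*Sequent calculus.* We use the standard forms of $\land$L, $\forall$L, $\exists$L, the rules for $x:=*$ and the solution rules, which are misprinted in [1, Appendix A]. We supply the side condition of Con and the initial premise of DI. We also allow an initial value in DG.

*Kaisar rules.*

- Equational assignment adds $x=\theta\{\hat x/x\}$. The printed $x=\theta$ is unsound for $x:=x+1$.
- The witness rule concludes $\langle x:=*\rangle\phi$, as its proof text indicates. It is printed with $\langle x:=\theta\rangle\phi$.
- We correct interchanged formula letters in the rules for **con** and loop unrolling. We supply the variable conditions of **con** and **solve**.
- The substitution in **solve** is printed without an admissibility condition. We read it as $\phi(t)$, and write the rule's two assumptions as the conjunction $D(t)$.
- The arithmetic form of **show** requires that the selected facts imply the goal.
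- We use **after** in the general form adopted in the completeness proof of [1]. We use the invariant rules of [1, §§5–6], where earlier invariants appear under a box, and write $\psi'$ for their $[x':=\theta]\,(\psi)'$.

*Traces.* The equations of [1, §4] do not rename inside stored terms. After $\mathrm{sub}(y,x)$ and $\mathrm{any}(x,\hat x)$, they expand $y$ to $x$ instead of $\hat x$. Definition 6.1 corrects this. The proof of Lemma 7.3 works with either version.

Definition 6.2 spells out the correspondence between static and dynamic traces, which [1] uses without displaying a definition. At a sub record it leaves $\sigma$ unchanged, following the prose of [1] rather than its displayed equation.
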